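\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,hyperref}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\lztrans}{\mathcal{T}^{\mathrm{LZ}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Universality of the LZ78 transform by averaging over initial states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short, self-contained proof of the universality theorem of Ding, Gorle, Jeong, Sagan and Weissman. The theorem says that if a sequential probability assignment competes with every memoryless model, then its Lempel--Ziv (LZ78) transform competes with every finite-state model on every individual sequence. We first observe that the transform competes with \emph{any} model that is restarted at each LZ78 phrase. Next, we turn an $M$-state model into such a model by averaging over its initial state, which costs at most $\log M$ bits per phrase. There are $o(n)$ phrases, so the theorem follows. The proof needs no Markov approximation, entropy or convexity, and it does not use the equivalence of Markov and finite-state log loss.
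\end{abstract}

\section{Universality of the Lempel-Ziv (LZ) Transform}

The LZ78 transform of Ding et al.~\cite{ding} runs a separate copy of a given probability model at each node of the LZ78 parsing tree. Their main theorem \cite[Section~3]{ding} states that a model which learns symbol frequencies is thereby turned into a \textbf{universal} one, whose asymptotic log loss no finite-state machine can beat. We prove this theorem, with the same hypothesis and conclusion, by comparing the transform directly with the machine.

\subsection{Background}

\subsubsection{Sequential Probability Assignment (SPA)}

\paragraph{Notation and Definitions}
Fix an alphabet $\Acal$ of finite size $A\ge2$ (for $A=1$, all losses are zero). We write $\Acal^*$ for the finite words, $\varnothing$ for the empty word, $|y|$ for the length of $y$, and $\Mcal(\Acal)$ for the probability distributions on $\Acal$. For an infinite sequence $\xv$, put $x_k^\ell=x_k\cdots x_\ell$ and $x^n=x_1^n$. Logarithms are to base $2$.

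\begin{definition}[SPA and Log Loss]
A SPA $q$ specifies a distribution $q(\cdot|y)\in\Mcal(\Acal)$ for each $y\in\Acal^*$. Its word probabilities and log loss are
\[
q(x^n)\triangleq\prod_{t=1}^n q(x_t|x^{t-1}),\qquad
\Lcal(q,x^n)\triangleq\frac1n\log\frac1{q(x^n)}.
\]
We regard $\theta\in\Mcal(\Acal)$ as a memoryless SPA, so that $\theta(x^n)=\prod_t\theta(x_t)$.
\end{definition}

Conversely, any $r:\Acal^*\to[0,1]$ with $r(\varnothing)=1$ and $\sum_a r(ya)=r(y)$ gives the word probabilities of a SPA. Take $r(a|y)=r(ya)/r(y)$, and any distribution when $r(y)=0$. In particular, averaging the word probabilities of several SPAs gives a SPA.

\subsubsection{LZ78-Based Modeling and Earlier Proofs}

The parsing of Ziv and Lempel~\cite{zl} was read as a probability model in \cite{langdon}, and was used for gambling in \cite{feder} and for prediction in \cite{fmg}. Universality proofs for such schemes follow two main routes.

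The first route passes through Markov models. It is taken in \cite{fmg} for prediction errors and in \cite{ding} for the present theorem. One compares the scheme with the best constant rule at each node, and then compares these rules with an order-$k$ Markov model. A separate theorem shows that Markov models do as well as finite-state ones \cite{fmg,mf,sw}.

The second route passes through the quantity $c\log c$, where $c$ is the number of phrases. Sagan and Weissman~\cite{sw} treat Bayesian mixtures in this way. They show that the total loss is $c\log c+o(n)$, apply the converse theorem of \cite{zl}, and identify compressibility with finite-state log loss. Ziv's inequality gives a related lower bound on a model's loss, by grouping phrases by length and starting state \cite{ct,pwz}.

Our ingredients have clear precedents. The factorization over tree nodes is also the first step in \cite{ding}. Paying $O(\log M)$ bits for the state at each phrase boundary goes back to \cite{zl}, as does the phrase count \eqref{eq:count}. Averaging over an unknown initial state is standard for finite-state channels \cite{gallager}, and Shen~\cite{shen} simplifies proofs about normal sequences by leaving the initial state of an automaton free. What we add is to use the conditional distributions of the averaged machine as the comparators at the tree nodes, which removes the intermediate benchmarks of both routes.

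\subsubsection{LZ78 Parsing}

LZ78 cuts $x^n$ from left to right into \emph{phrases} $w_1,\dots,w_c$. Set $w_0=\varnothing$. Then $w_i$ is the shortest prefix of the unread input that is not among $w_0,\dots,w_{i-1}$. If the input ends before such a prefix is found, the nonempty remainder is the last phrase. Thus $w_0,\dots,w_{c-1}$ are distinct, and they include every proper prefix of every phrase.

For any integer $L\ge1$, at most $A^L$ of these $c$ words are shorter than $L$, and at most $n/L$ have length $L$ or more. Hence
\begin{equation}\label{eq:count}
c\le A^L+n/L.
\end{equation}

\begin{definition}[LZ78 Contexts]
The \emph{context} $z_t$ is the part of the phrase containing $x_t$ that precedes $x_t$. It is determined by $x^{t-1}$. We write $\Ycal\{x^n,z\}$ for the word formed, in order, by the symbols $x_t$ with $t\le n$ and $z_t=z$.
\end{definition}

\begin{example}
The word $x^9=\texttt{110100101}$ parses as \texttt{1}, \texttt{10}, \texttt{100}, \texttt{101}. The nonempty words $\Ycal\{x^9,z\}$ are \texttt{1111} for $z=\varnothing$, \texttt{000} for $z=\texttt{1}$, and \texttt{01} for $z=\texttt{10}$.
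\end{example}

\subsection{Analysis of the LZ78 Transform}

We recall the transform and its benchmarks from \cite{ding,sw}, and then state the results.

\begin{definition}[LZ78 Transform]
The transform $\hat q=\lztrans\{q\}$ of a SPA $q$ is the SPA
\[
\hat q(a|x^{t-1})\triangleq q\bigl(a\,\big|\,\Ycal\{x^{t-1},z_t\}\bigr).
\]
\end{definition}

\subsubsection{Benchmarks for Individual Sequences}

\begin{definition}[Finite-State Log Loss]
A SPA $p$ belongs to $\Fcal_M$ if
\[
p(\cdot|x^{t-1})=f(s_t),\qquad s_{t+1}=g(s_t,x_t),
\]
for some maps $f,g$ and some initial state $s_1$, with all states in $\{1,\dots,M\}$. Put
\[
\lambda_M(x^n)\triangleq\min_{p\in\Fcal_M}\Lcal(p,x^n),\qquad
\lambda(\xv)\triangleq\lim_{M\to\infty}\limsup_{n\to\infty}\lambda_M(x^n).
\]
\end{definition}

\begin{definition}[Markov Log Loss]
With $h$ ranging over maps $\Acal^k\to\Mcal(\Acal)$, put
\[
\mu_k(x^n)\triangleq\min_h\frac1n\sum_{t=k+1}^n\log\frac1{h(x_t|x_{t-k}^{t-1})},\qquad
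\mu(\xv)\triangleq\lim_{k\to\infty}\limsup_{n\to\infty}\mu_k(x^n).
\]
In particular, $\mu_0(x^n)=\min_{\theta\in\Mcal(\Acal)}\Lcal(\theta,x^n)$.
\end{definition}

A machine whose state is the last $\min(k,t-1)$ symbols can predict $x^k$ without loss and follow $h$ afterwards. So $\lambda(\xv)\le\mu(\xv)$, and an upper bound by $\lambda(\xv)$ covers both benchmarks. The two are in fact equal \cite{sw}. Our proof does not need this, but the equality appears in the definition of universality in \cite{ding}, so Appendix~\ref{app:equal} derives it too.

\subsubsection{Main Theoretical Results}

\begin{theorem}[Ding et al.~\cite{ding}]\label{thm:main}
Let $q$ be a SPA with
\begin{equation}\label{eq:hyp}
\limsup_{m\to\infty}\,\max_{y\in\Acal^m}\bigl(\Lcal(q,y)-\mu_0(y)\bigr)\le0.
\end{equation}
Then $\hat q=\lztrans\{q\}$ is universal: every individual sequence $\xv$ satisfies
\[
\limsup_{n\to\infty}\Lcal(\hat q,x^n)\le\lambda(\xv).
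\]
\end{theorem}

The proof, given in full in Appendix~\ref{app:main}, rests on two inequalities. The first compares $\hat q$ with an arbitrary SPA that is restarted at each phrase.

\begin{lemma}\label{lem:restart}
Assume \eqref{eq:hyp}. For every $\epsilon>0$ there is $\delta\in(0,1]$ such that, for every SPA $r$ and every $x^n$ with LZ78 phrases $w_1,\dots,w_c$,
\[
\hat q(x^n)\ge\delta^c\,2^{-\epsilon n}\prod_{i=1}^c r(w_i).
\]
\end{lemma}

\noindent\emph{Proof sketch.} The restarted SPA uses the same distribution $r(\cdot|z)$ at every visit to node $z$, and the copy of $q$ at that node competes with any fixed distribution.

\medskip
The second says that a finite-state SPA can be replaced by a restarted one.

\begin{lemma}\label{lem:average}
For every $p\in\Fcal_M$ there is a SPA $r$ such that, for all words $w_1,\dots,w_c$,
\[
\prod_{i=1}^c r(w_i)\ge M^{-c}\,p(w_1\cdots w_c).
\]
\end{lemma}

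\noindent\emph{Proof sketch.} Let $r$ be the average of $p$ over its $M$ possible initial states. One of them is the state in which $p$ enters $w_i$.

\medskip
Together, the lemmas give
\begin{equation}\label{eq:key}
\hat q(x^n)\ge(\delta/M)^c\,2^{-\epsilon n}\,p(x^n)\qquad\text{for all }x^n\text{ and all }p\in\Fcal_M,
\end{equation}
and the theorem follows because $c=o(n)$.

\subsection{Discussion}

Table~\ref{tab:compare} sets this argument beside that of \cite{ding}. The main saving comes from the choice of comparator. A tree node does not determine the state of a general machine, whereas a deep node does determine the state of a Markov model. This is why the earlier proof goes through Markov models. The prediction of the averaged machine, restarted at each phrase, is determined by the node at every depth.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\linewidth}{>{\raggedright\arraybackslash}p{3.2cm}>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{4.2cm}}
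\toprule
\textbf{Step} & \textbf{Proof in \cite{ding}} & \textbf{Present proof}\\
\midrule
Summing over nodes & Three classes of time steps, by visit count and phrase length & One factor $\delta$ per node\\
Reaching Markov models & Regrouping by depth, monotonicity of $\mu_k$, Jensen's inequality & Not needed\\
Reaching finite-state models & $\mu\le\lambda$, cited from \cite{sw} and proved there with empirical entropies & An average of $M$ nonnegative terms is at least $1/M$ times each term\\
\bottomrule
\end{tabularx}
\caption{The two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\end{table}

\begin{remark}
Inequality \eqref{eq:key} is uniform in the sequence and allows the machine to grow with $n$. Taking $L=\lceil\frac12\log_A n\rceil$ in \eqref{eq:count} gives $c=O(n/\log n)$. So, whenever $\log M_n=o(\log n)$, hypothesis \eqref{eq:hyp} implies
\[
\limsup_{n\to\infty}\,\max_{x^n\in\Acal^n}\bigl(\Lcal(\hat q,x^n)-\lambda_{M_n}(x^n)\bigr)\le0.
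\]
\end{remark}

\section{Conclusion}

We proved that the LZ78 transform is universal by comparing it with a single auxiliary model: the competing machine, averaged over its initial state and restarted at each phrase. The excess loss is at most $\epsilon$ bits per symbol, plus $\log(1/\delta)$ bits per node for learning and $\log M$ bits per phrase for the unknown state.

\appendix

\section{Proofs: Universality of the LZ Transform}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:restart}]
By \eqref{eq:hyp}, there is $N\ge1$ such that $q(y)\ge2^{-\epsilon|y|}\theta(y)$ for all $\theta\in\Mcal(\Acal)$ and all $y$ with $|y|\ge N$. Let $\delta=\min_{y\in\Acal^N}q(y)$. Taking $\theta$ uniform shows that $\delta>0$. Every shorter word $y$ is a prefix of a word of length $N$, so $q(y)\ge\delta$. Therefore
\begin{equation}\label{eq:node}
q(y)\ge\delta\,2^{-\epsilon|y|}\,\theta(y)\qquad\text{for all }y\in\Acal^*,\ \theta\in\Mcal(\Acal).
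\end{equation}
As $z$ ranges over the $c$ words $w_0,\dots,w_{c-1}$, the subsequences $\Ycal\{x^n,z\}$ partition $x^n$. Apply \eqref{eq:node} to each of them, with $\theta=r(\cdot|z)$:
\[
\hat q(x^n)=\prod_z q\bigl(\Ycal\{x^n,z\}\bigr)
\ge\delta^c\,2^{-\epsilon n}\prod_{t=1}^n r(x_t|z_t)
=\delta^c\,2^{-\epsilon n}\prod_{i=1}^c r(w_i).
\]
The first equality groups the factors $\hat q(x_t|x^{t-1})$ by context, and the last groups the factors $r(x_t|z_t)$ by phrase.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
Let $p_s$ be the SPA given by the machine of $p$ started in state $s$, and let $r(w)=\frac1M\sum_{s=1}^M p_s(w)$. If $\sigma_i$ is the state of $p$ after reading $w_1\cdots w_{i-1}$, then
\[
p(w_1\cdots w_c)=\prod_{i=1}^c p_{\sigma_i}(w_i)\le M^c\prod_{i=1}^c r(w_i).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two lemmas give \eqref{eq:key}, with $\delta$ depending only on $q$ and $\epsilon$. Choose $p$ attaining $\lambda_M(x^n)$, take logarithms, and use \eqref{eq:count}:
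\[
\Lcal(\hat q,x^n)\le\lambda_M(x^n)+\epsilon+\Bigl(\frac{A^L}{n}+\frac1L\Bigr)\log\frac M\delta.
\]
Take $\limsup_{n\to\infty}$, and then let $L\to\infty$, $\epsilon\to0$ and $M\to\infty$, in that order.
\end{proof}

\section{Proofs: Equality of the Two Benchmarks}\label{app:equal}

The following fact is known, including the term $(\log M)/(k+1)$; see \cite{sw}, which builds on \cite{fmg,mf}. It is not used above, and it also follows from Lemma~\ref{lem:average}.

\begin{fact}
For $n>k$, we have $\mu_k(x^n)\le\lambda_M(x^n)+\bigl(\frac1{k+1}+\frac2n\bigr)\log M$. Consequently, $\lambda(\xv)=\mu(\xv)$.
\end{fact}

\begin{proof}
Let $p$ attain $\lambda_M(x^n)$, and take $r$ from Lemma~\ref{lem:average}. For $j\in\{0,\dots,k\}$, cut $x^n$ before each position congruent to $j$ modulo $k+1$. This gives at most $b=\frac n{k+1}+2$ blocks. Apply the lemma to these blocks and drop the factors with $t\le k$, each of which is at most $1$:
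\[
p(x^n)\le M^b\prod_{t=k+1}^n r\bigl(x_t\,\big|\,x_{t-\ell(t,j)}^{t-1}\bigr),\qquad \ell(t,j)=(t-j)\bmod(k+1).
\]
For fixed $t$, the length $\ell(t,j)$ takes each value in $\{0,\dots,k\}$ once. Take the geometric mean over $j$ and apply the AM--GM inequality at each $t$:
\[
p(x^n)\le M^b\prod_{t=k+1}^n h(x_t|x_{t-k}^{t-1}),\qquad
h(a|u^k)\triangleq\frac1{k+1}\sum_{\ell=0}^k r\bigl(a\,\big|\,u_{k-\ell+1}^k\bigr).
\]
Since $h(\cdot|u^k)\in\Mcal(\Acal)$, taking logarithms proves the inequality. Letting $n$, then $k$, then $M$ tend to infinity gives $\mu(\xv)\le\lambda(\xv)$. The reverse inequality was shown after the definition of $\mu$.
\end{proof}

\end{document}
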